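# Sharp Limits of Data-Dependent Mode-wise Tensor Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Mode-wise projection compresses a tensor covariate by multiplying each of its $N$ modes by a matrix. We determine how far norm-preserving compression can go in the worst case when the matrices are arbitrary real matrices, chosen after seeing the data. For every $N$, five explicit $2\times\cdots\times2$ unit tensors cannot be compressed in even one mode without changing a squared norm by more than $1/9$. For $n$ tensors with modes of size $p$ and relative error $\epsilon\le1/2$, the optimal number of compressed entries is

$$\Theta\Big(\min\Big\{p,\ \sqrt n,\ \frac N{\epsilon^2}\log\Big(2+\frac{n\epsilon^4}{N^2}\Big)\Big\}\Big)^N,$$

with absolute constants inside the power. For pairwise distances the optimum is $\Theta(N\epsilon^{-2}\log n)^N$, provided $N\epsilon^{-2}\le n^{0.49}$ and $p\ge N\epsilon^{-2}\log n$. In particular, for $N\ge2$, no choice of real matrices attains the embedding sizes stated for mode-wise random projection by Casarin, Craiu and Wang (2025).

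## 1 Introduction

Many statistical procedures become affordable only after the covariates are mapped to a smaller space. The usual justification is the Johnson–Lindenstrauss (JL) lemma, by which $O(\epsilon^{-2}\log n)$ random coordinates retain the distances among $n$ points up to relative error $\epsilon$ (Johnson and Lindenstrauss, 1984). Guhaniyogi and Dunson (2015) used such projections in Bayesian regression.

For tensor data, structured projections with vector output have been analysed by Rakhshan and Rabusseau (2020), Bamberger et al. (2021) and Beretta and Musco (2026). Mode-wise projections, studied by Iwen et al. (2021), return a tensor of the same order. Casarin et al. (2025) use them in compressed Bayesian tensor regression and state that $O(3^N\epsilon^{-2}\log n)$ compressed entries suffice. The composition results of Ahle and Knudsen (2019) give the much larger bound $O(N\epsilon^{-2}\log n)^N$ for Gaussian matrices. All these maps ignore the data. In regression the covariates are available in advance, so the matrices could instead be fitted to them.

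For vectors, the value of fitting is understood. Lower bounds are due to Larsen and Nelson (2016, 2017) and Alon and Klartag (2017). Jain (2026) matched them in all parameter ranges, using the semidefinite formulation of So et al. (2008). For tensors, one can place a hard set of vectors in each mode, but this needs a sample that grows with $N$. It leaves open whether, for a small sample, errors in different modes can be made to cancel.

We show that in the worst case they cannot. Specifically, we: i) construct five tensors of any order that admit no mode-wise compression at error $1/9$; ii) locate, for a fixed sample size, the exponential growth rate of the optimal size; iii) prove a lower bound using a number of tensors independent of $N$; iv) construct fitted maps that match it up to a constant per mode, for all $n$, $N$, $p$ and $\epsilon\le1/2$. These results concern norms and real matrices. Consequences for pairwise distances are stated separately.

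Section 2 sets up the problem and Section 3 states the bounds. Section 4 applies them to compressed regression, and Section 5 concludes. The proofs are in Appendix A.

## 2 A Data-Dependent Compression Problem

### 2.1 Preliminaries

We consider real tensors of order $N$ whose modes have size $p$. For unequal sizes, padding with zeros gives the lower bounds with the smallest size and the upper bounds with the largest. We write $\|\cdot\|$ for the Frobenius norm, $\circ$ for the outer product and $\times_m$ for the mode-$m$ product. The letters $c,C$ denote positive absolute constants that may change between occurrences. Any dependence on parameters is displayed.

### 2.2 Mode-wise embeddings

A *mode-wise map* of shape $(q_1,\dots,q_N)$ is

$$f(\mathcal X)=\mathcal X\times_1H_1\times_2\cdots\times_NH_N,\qquad H_m\in\mathbb R^{q_m\times p}.$$

Its *size* is $q(N)=\prod_mq_m$. Put $P_m=H_m^\top H_m$. For real vectors $u,v$ and $z=(u+\mathrm iv)/\sqrt2$,

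$$\|f(u^{\circ N})\|^2=\prod_mu^\top P_mu,\qquad
\|f(\operatorname{Re}z^{\circ N})\|^2+\|f(\operatorname{Im}z^{\circ N})\|^2=\prod_m\frac{u^\top P_mu+v^\top P_mv}2.\tag{1}$$

The second identity holds because $f$ is real, so both sides equal $\|f(z^{\circ N})\|^2$.

**Definition 1.** A mode-wise map $f$ is an *$\epsilon$-embedding* of a set $\mathbb X$ if

$$(1-\epsilon)\|\mathcal X\|^2\le\|f(\mathcal X)\|^2\le(1+\epsilon)\|\mathcal X\|^2\qquad\text{for all }\mathcal X\in\mathbb X.$$

Its *distortion* is the ratio of the largest to the smallest value of $\|f(\mathcal X)\|^2/\|\mathcal X\|^2$ over nonzero $\mathcal X\in\mathbb X$. The distortion is infinite if the smallest value is zero.

**Definition 2.** $Q(n,N,p,\epsilon)$ is the least $Q$ such that every set of at most $n$ tensors has an $\epsilon$-embedding of size at most $Q$. Both the shape and the matrices may depend on the set. $Q_{\rm dist}(n,N,p,\epsilon)$ is defined likewise, with all pairwise differences to be embedded.

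Adding the origin to a set gives the first of the inequalities

$$Q(n-1,N,p,\epsilon)\le Q_{\rm dist}(n,N,p,\epsilon)\le Q\big(\tbinom n2,N,p,\epsilon\big).\tag{2}$$

**Example 1.** Let $b(n)$ be the largest integer $b$ with $b(b+1)/2\le n$. If $n$ linear equations in a real symmetric matrix have a positive semidefinite solution, they have one of rank at most $b(n)$ (Barvinok, 1995; Pataki, 1998). Each $\|f(\mathcal X)\|^2$ is linear in $P_m$ when the other matrices are fixed. Treating the modes in turn therefore preserves $n$ norms exactly and gives

$$Q(n,N,p,\epsilon)\le b(n)^N.\tag{3}$$

## 3 Embedding Bounds

### 3.1 Fixed sample size

Example 1 appears wasteful, since it spends about $Nn$ parameters on $n$ constraints. It is nevertheless essentially optimal. Let $u_j=(\cos(j\pi/3),\sin(j\pi/3))$ and $z=(1,\mathrm i)/\sqrt2$, and consider the unit tensors

$$\mathbb X_5=\big\{u_0^{\circ N},\ u_1^{\circ N},\ u_2^{\circ N},\ \sqrt2\operatorname{Re}z^{\circ N},\ \sqrt2\operatorname{Im}z^{\circ N}\big\}.$$

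The last two are, up to scale, the coefficient arrays in the inequalities of Mermin (1990).

**Theorem 1 (Five incompressible tensors).** *If $s$ of the matrices $H_m\in\mathbb R^{q_m\times2}$ have rank below two, the distortion of $f$ on $\mathbb X_5$ is at least $2^{s/3}$. This value is attained whenever $s<N$ is a multiple of three. In particular,*

$$Q(5,N,p,\epsilon)=2^N\qquad\text{for all }N\ge1,\ p\ge2,\ \epsilon\le1/9.$$

An unstructured linear map embeds these tensors isometrically in $\mathbb R^5$. A mode-wise map is obstructed because, in each mode, the first three tensors measure a geometric mean and the last two measure the corresponding arithmetic mean. The gap between these means has the same sign in every mode, so no mode can compensate for another.

**Theorem 2 (Growth rate in the order).**

*(a) For $n\ge6$ and $0<\epsilon<1$ there is $c(n,\epsilon)>0$ such that, for all $N$ and $p\ge b(n)$,*

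$$c(n,\epsilon)\,b(n-3)^N\le Q(n,N,p,\epsilon)\le b(n)^N.$$

*(b) For $n\ge10$ there are $\epsilon(n),c(n)>0$ such that, for all $N$, $p\ge n$ and $\epsilon\le\epsilon(n)$,*

$$c(n)\,(n-8)^N\le Q_{\rm dist}(n,N,p,\epsilon)\le(n-1)^N.$$

The two bases in (a) coincide unless $n$, $n-1$ or $n-2$ is a triangular number. For example, one hundred tensors require size of order $13^N$ in the worst case, whether their norms are to be preserved exactly or within any fixed factor.

### 3.2 Arbitrary sample size

The next bounds are uniform in all parameters.

**Theorem 3 (Lower bound).** *For all integers $N\ge1$ and $1\le k\le p$ there is a set of at most $7p^281^k$ tensors such that every $\epsilon$-embedding of it with $\epsilon\le1/2$ satisfies*

$$\sum_{m=1}^N\frac1{q_m}\le C_1\Big(\frac Np+\frac{\epsilon^2}k\Big),$$

*where $C_1\ge1$ is an absolute constant.*

The hard set has two parts. Outer powers force $\sum_m(P_m-I)$ to be small, so the errors of low-rank matrices must cancel. Tensors that couple the modes in pairs then detect the negative correlations that this cancellation requires.

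For a shape ordered as $q_1\le\dots\le q_N$, define

$$\ell_m=\log\Big(2+\frac n{q_m^2}\Big),\qquad V_m=\sum_{l\le m}\frac1{q_l},\qquad\Gamma=\max_m\ell_mV_m.$$

**Theorem 4 (Attainable shapes).** *Let $0<\epsilon\le1/2$.*

*(a) If $\epsilon^2\ge C\Gamma$, every set of $n$ tensors has an $\epsilon$-embedding of this shape.*

*(b) Suppose $n\ge Cq_N^2$ and $p\ge Cq_N$. If every set of $n$ tensors has an $\epsilon$-embedding of this shape, then $\epsilon^2\ge c\Gamma$.*

For equal sizes $q$, part (a) gives error of order $\sqrt{N\log(2+n/q^2)/q}$. The case $N=1$ is due to Jain (2026). Adding his error over the modes would put $N$ in place of $\sqrt N$, while the bound for Gaussian matrices has $\log n$ in place of $\log(2+n/q^2)$. Matching Theorem 3 requires both savings at once.

**Theorem 5 (Optimal size).** *For all $n,N,p\ge1$ and $0<\epsilon\le1/2$,*

$$(cq_*)^N\le Q(n,N,p,\epsilon)\le(Cq_*)^N,\qquad q_*=\min\Big\{p,\ \sqrt n,\ \frac N{\epsilon^2}\log\Big(2+\frac{n\epsilon^4}{N^2}\Big)\Big\}.$$

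*If also $N\epsilon^{-2}\le n^{0.49}$ and $p\ge N\epsilon^{-2}\log n$, then*

$$(cN\epsilon^{-2}\log n)^N\le Q_{\rm dist}(n,N,p,\epsilon)\le(CN\epsilon^{-2}\log n)^N.$$

## 4 Implications for Compressed Regression

### 4.1 Random projection

Theorems 2 and 3 of Casarin et al. (2025) assert that a mode-wise random projection preserves distances once $q(N)$ exceeds a threshold. For fixed $N$ and confidence exponent, their thresholds are of order $\epsilon^{-2}\log n$ and $\epsilon^{-2}\log^{2N}n$.

Fix $N\ge2$, take $n=\lceil\epsilon^{-5}\rceil$ and $p$ large, and let $\epsilon\to0$. Theorem 5 gives sets that require size at least $(c\epsilon^{-2})^N$. At the asserted thresholds the success probability is therefore zero, under any distribution of real matrices. Both of their proofs treat the entries of the projected tensor as independent, although these entries share rows of the $H_m$. Their Proposition 1, on tensor-wise projection, is unaffected.

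### 4.2 Prior distributions

Give the compressed coefficient $\mathcal B$ a centred tensor normal prior with mode covariances $\Sigma_m$. The prior variance of $\langle\mathcal B,f(\mathcal X)\rangle$ is then $\|\tilde f(\mathcal X)\|^2$, where $\tilde f$ has matrices $\Sigma_m^{1/2}H_m$.

An uncompressed isotropic prior assigns equal variances to the five covariates in $\mathbb X_5$. After $s$ modes are compressed, Theorem 1 shows that the largest variance is at least $2^{s/3}$ times the smallest. No tuning of the $H_m$ or the $\Sigma_m$ removes this imbalance.

## 5 Conclusion

Fitting the matrices to the data does not remove the exponential worst-case cost of real mode-wise compression, even for five covariates. For norm preservation with $\epsilon\le1/2$, Theorem 5 determines this cost up to a constant per mode. The bounds are geometric and do not rule out good prediction on particular designs.

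Three questions remain. We do not know whether fewer than five tensors can be incompressible. The lower bounds rely on (1), so they do not cover complex matrices. Finally, when $N\epsilon^{-2}>n^{0.49}$, the two bounds on $Q_{\rm dist}$ obtained from (2) need not match.

## Appendix A. Proofs of the results

### A.1 Proof of Theorem 1

The entries of $z^{\circ N}$ have sum of squares $(z^\top z)^N=0$. Its real and imaginary parts thus both have squared norm $1/2$, and $\mathbb X_5$ consists of unit tensors.

Suppose the distortion $\kappa$ is finite, and scale $f$ so that the five squared norms lie in $[1,\kappa]$. Write the eigenvalues of $P_m$ as $t_m(1\pm a_m)$, with $t_m>0$ and $0\le a_m\le1$. For some angle $\phi_m$,

$$u_j^\top P_mu_j=t_m\big(1+a_m\cos(\phi_m+2\pi j/3)\big).$$

Multiplying over $j$ gives

$$\prod_{j=0}^2u_j^\top P_mu_j=t_m^3\Big(1-\frac34a_m^2+\frac14a_m^3\cos3\phi_m\Big)\le t_m^3\Big(1-\frac{a_m^2}2\Big).\tag{A.1}$$

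By (1), the product over $m$ of the left side is at least $1$, and $\prod_mt_m\le\kappa$. Hence

$$\prod_m(1-a_m^2/2)\ge\kappa^{-3}.\tag{A.2}$$

A singular $P_m$ has $a_m=1$, so $\kappa\ge2^{s/3}$. If $\epsilon\le1/9$, then $\kappa\le5/4<2^{1/3}$ and $s=0$. Together with (3) and $b(5)=2$, this gives $Q=2^N$.

For equality, take $H_m=\sqrt2u_j^\top$ in $s/3$ modes for each $j$, and $H_m=I$ elsewhere. The first three squared norms become $(2\cdot\frac12\cdot\frac12)^{s/3}=2^{-s/3}$. The image of $z^{\circ N}$ is a unimodular multiple of $z^{\circ(N-s)}$, so the last two remain $1$. ∎

### A.2 Proof of Theorem 2

The upper bounds follow from (2) and (3).

For the lower bounds, take a regular simplex with unit edges in $\mathbb R^b$, $b\ge2$. Identify each edge with a unit vector $u$, and let $T=\binom{b+1}3$. For each of the $T$ triangles $\tau$, set $z_\tau=(e+\mathrm ie')/\sqrt2$, where $e,e'$ is an orthonormal basis of the plane spanned by its edges.

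**Lemma 1.** *Let $g$ be a mode-wise map of order $M$. Suppose $\|g(u^{\circ M})\|^2\ge\alpha_0>0$ for all edges and $\|g(z_\tau^{\circ M})\|^2\le\alpha_1$ for all triangles. Then at most $C(b)\log(\alpha_1/\alpha_0)$ of its matrices have rank below $b$.*

*Proof.* Define $a_{m,\tau}$ as in Section A.1, for the form $P_m$ restricted to the plane of $\tau$. By (1) and (A.1),

$$\sum_ma_{m,\tau}^2\le6\log(\alpha_1/\alpha_0).$$

For $0<\eta<1$, all but $6T\eta^{-2}\log(\alpha_1/\alpha_0)$ modes therefore have $\max_\tau a_{m,\tau}\le\eta$.

In such a mode, any two edge values $u^\top P_mu$ have ratio at most $((1+\eta)/(1-\eta))^2$, since any two edges are linked through at most two triangles. The edge values determine a symmetric matrix linearly, and they all equal $1$ for $I$. Thus, for $\eta=\eta(b)$ small enough, a multiple of $P_m$ is close to $I$ and is nonsingular. ∎

We now use the first $r$ modes to hold labels, which let one tensor carry many constraints. Let $E$ be the plane of a fixed triangle, with edges $u_0,u_1,u_2$, and place $\mathbb X_5$ in $E^{\otimes N}$. The integer $r$ will not depend on $N$, so we may assume $M=N-r\ge1$.

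Write $f=h\otimes g$, where $h$ acts on the first $r$ modes. By moving scalars into $g$, assume that $P_m|_E$ has trace $2$ for $m\le r$. Put $\kappa=(1+\epsilon)/(1-\epsilon)$. If $f$ is an $\epsilon$-embedding of $\mathbb X_5$, then (A.2) gives

$$\prod_{m\le r}(1-a_m^2/2)\ge\kappa^{-3}.\tag{A.3}$$

Given $2T$ orthonormal labels $\mathcal L_\tau,\mathcal L'_\tau\in E^{\otimes r}$, define

$$\mathcal Z=\sum_\tau\big(\mathcal L_\tau\circ\operatorname{Re}z_\tau^{\circ M}+\mathcal L'_\tau\circ\operatorname{Im}z_\tau^{\circ M}\big),\qquad\|\mathcal Z\|^2=T.$$

*Part (a).* Let $b=b(n-3)$ and $s=\lfloor3\log_2\kappa\rfloor$, and choose $r$ with $2^{r-s}\ge2T+s$.

There is a $2T$-dimensional subspace $W\subset E^{\otimes r}$ on which every contraction of $s$ modes with unit vectors is injective. To see this, consider $2T$-tuples of tensors. The tuples for which a given contraction kills a given unit linear combination form a subspace of codimension $2^{r-s}$. Contractions and combinations range over finitely many manifolds of dimension $s+2T-1<2^{r-s}$. The bad tuples therefore form a null set.

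Under (A.3), at most $s$ of the first $r$ forms $P_m|_E$ are singular, so $h$ is injective on $W$. The normalized forms satisfying (A.3) make up a compact set. Hence there is $\omega=\omega(b,\epsilon)>0$ with $\|h(\mathcal W)\|^2\ge\omega\|\mathcal W\|^2$ for all $\mathcal W\in W$.

Choose the labels in $W$. The hard set consists of $\mathbb X_5$, $\mathcal Z$, and $u_0^{\circ r}\circ u^{\circ M}$ for each edge $u$ outside the fixed triangle. It has at most $\binom{b+1}2+3\le n$ elements. For an $\epsilon$-embedding,

$$\omega\sum_\tau\|g(z_\tau^{\circ M})\|^2\le\|f(\mathcal Z)\|^2\le2T.$$

Also $\|h(u_j^{\circ r})\|^2\le2^r$, so $\|g(u^{\circ M})\|^2\ge(1-\epsilon)2^{-r}$ for every edge. By Lemma 1, the number of modes with $q_m<b$ is bounded independently of $N$.

*Part (b).* Let $b=n-8$ and choose $r$ with $2^r\ge\max\{2T,\binom{b+1}2\}$. Take orthonormal labels $\mathcal L_u\in E^{\otimes r}$ indexed by the edges. For each vertex $v$, put

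$$\mathcal Y_v=\sum_{u\ni v}\mathcal L_u\circ u^{\circ M}.$$

The origin, $\mathbb X_5$, $\mathcal Z$ and the $\mathcal Y_v$ make up at most $b+8=n$ points. Suppose $f$ embeds their differences.

By (A.3), $h^\top h=I+o(1)$ on $E^{\otimes r}$ as $\epsilon\to0$, uniformly in $N$ and $f$. Thus $f'=\mathrm{id}\otimes g$ also preserves the squared distances within $1+o(1)$. If the edge $u$ joins $v$ and $v'$, polarization gives

$$\|g(u^{\circ M})\|^2=\langle f'(\mathcal Y_v),f'(\mathcal Y_{v'})\rangle=1+o(1).$$

Likewise, $\sum_\tau\|g(z_\tau^{\circ M})\|^2=\|f'(\mathcal Z)\|^2=T+o(1)$. For $\epsilon\le\epsilon(n)$, Lemma 1 applies with $\alpha_0=1/2$ and $\alpha_1=2T$. ∎

### A.3 Proof of Theorem 3

As in Alon (2003) and Larsen and Nelson (2016), we bound ranks by comparing traces with Frobenius norms.

*The hard set.* Split the $p$ coordinates into $\lceil p/k\rceil$ blocks of size at most $k$. For each pair of blocks, possibly equal, take a $1/4$-net of the unit sphere on their union, with at most $9^{2k}$ points. Let $U$ consist of these nets, the basis vectors $e_i$, and the vectors $(e_i+e_j)/\sqrt2$ for $i<j$. Then $|U|\le2p^281^k$.

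For each $u\in U$, include $u^{\circ N}$ and the real and imaginary parts of $((e_1+\mathrm iu)/\sqrt2)^{\circ N}$.

If $N\le p$, also include unit tensors $\mathcal M_1,\dots,\mathcal M_N$, defined as follows. The pairs $\{l,m\}$ with $l\ne m$ and $l+m\equiv s\pmod N$ form a matching. Let $\mathcal M_s$ be the outer product of $I/\sqrt p$ on each matched pair of modes and $e_1$ on each unmatched mode. In total there are at most $7p^281^k$ tensors.

*Errors summed over modes.* Let $f$ be an $\epsilon$-embedding, and rescale each $H_m$ so that $e_1^\top P_me_1=1$. All ratios of squared norms then lie in $[e^{-\lambda},e^\lambda]$, where $\lambda=\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon$.

Fix $u\in U$ and write $u^\top P_mu=e^{\xi_m}$. By (1),

$$\Big|\sum_m\xi_m\Big|\le\lambda,\qquad\prod_me^{\xi_m/2}\cosh(\xi_m/2)\le e^\lambda.$$

Hence $\sum_m\log\cosh(\xi_m/2)\le3\lambda/2$. Every term is nonnegative, so $|\xi_m|\le C$, and consequently $\sum_m\xi_m^2\le C\epsilon$. Since $|e^{\xi_m}-1-\xi_m|\le C\xi_m^2$, we obtain, with $S=\sum_m(P_m-I)$,

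$$u^\top P_mu\ge c,\qquad\sum_m\big(u^\top(P_m-I)u\big)^2\le C\epsilon,\qquad|u^\top Su|\le C\epsilon.\tag{A.4}$$

The first inequality gives $\operatorname{tr}P_m\ge cp$, so

$$\|P_m\|^2\ge(\operatorname{tr}P_m)^2/q_m\ge cp^2/q_m.$$

It therefore suffices to prove

$$\sum_m\|P_m\|^2\le CNp+C\epsilon^2p^2/k.\tag{A.5}$$

*Case $N>p$.* Apply the second inequality of (A.4) to $e_i$, $e_j$ and $(e_i+e_j)/\sqrt2$. Polarization gives $\sum_m(P_m-I)_{ij}^2\le C$ for every entry. Thus $\sum_m\|P_m\|^2\le2Np+Cp^2\le CNp$.

*Case $N\le p$.* The operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net. By (A.4), the principal submatrix of $S$ on any two blocks has operator norm at most $C\epsilon$, and hence squared Frobenius norm at most $Ck\epsilon^2$. Summing over pairs of blocks gives $\|S\|^2\le C\epsilon^2p^2/k$. Also $|\operatorname{tr}S|\le C\epsilon p$.

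Next,

$$e^{-\lambda}\le\|f(\mathcal M_s)\|^2=\prod_{\{l,m\}}\frac{\operatorname{tr}(P_lP_m)}p,$$

where the product runs over the $s$th matching. Take logarithms, use $\log x\le x-1$, and sum over $s$. Each pair lies in exactly one matching, so

$$\sum_{l\ne m}\operatorname{tr}(P_lP_m)\ge N(N-1)p-2N\lambda p.$$

It follows that

$$\sum_m\|P_m\|^2=\|NI+S\|^2-\sum_{l\ne m}\operatorname{tr}(P_lP_m)\le Np+2N\operatorname{tr}S+2N\lambda p+\|S\|^2,$$

which gives (A.5). ∎

### A.4 Proof of Theorem 4

We first prove a rank-reduction lemma. It is a version of Proposition 3.1 of Jain (2026) for general convex constraints, and we use the nearest-point method of Rothvoss (2017). Jain reports that a proof of his reduction step by that method was communicated to him by O. Zamir.

We need three facts about a standard Gaussian vector $G$ with law $\gamma$.

- **F.1** For closed symmetric convex sets $K,L$, we have $\gamma(K\cap L)\ge\gamma(K)\gamma(L)$ (Royen, 2014).
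- **F.2** For closed $L$, we have $\mathbb E\exp(\operatorname{dist}(G,L)^2/4)\le1/\gamma(L)$ (Maurey, 1991).
- **F.3** If $L$ is closed, symmetric and convex, its section by a linear subspace has Gaussian measure at least $\gamma(L)$ within that subspace. Indeed, the measure of parallel sections is even and log-concave, so it is largest at the origin.

Below, $G$ is standard Gaussian in the space of symmetric $d\times d$ matrices with the Frobenius inner product, and $\delta=10^{-3}$.

**Lemma 2.** *Let $d$ exceed a sufficiently large absolute constant. Let $K$ be closed, symmetric and convex with $\Pr(4G/\sqrt d\in K)\ge e^{-\delta d^2}$, and let $F$ be a subspace of codimension at most $\delta d^2$. Then some $Z\in K\cap F$ satisfies $I+Z\succeq0$ and $\operatorname{rank}(I+Z)\le(1-\delta)d$.*

*Proof.* Put $K'=\sqrt dK/4$ and $L=K'\cap\{\|Y\|_{\rm op}\le2\sqrt d\}$. Since $\|G\|_{\rm op}/\sqrt d\to\sqrt2$ in probability, F.1 gives $\gamma(L)\ge e^{-\delta d^2}/2$.

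Let $k=\lceil2\delta d\rceil$. Take a $1/20$-net, in operator norm, of the $d\times k$ matrices with orthonormal columns, with at most $41^{dk}$ elements. For $O$ in the net, put

$$F_O=\{Y\in F:O^\top YO=0\}.$$

Its codimension is at most $\delta d^2+k^2$. Decomposing $G$ along $F_O$ and its orthogonal complement, F.2 and F.3 give

$$\mathbb E\exp\big(\operatorname{dist}(G,L\cap F_O)^2/4\big)\le2^{(\delta d^2+k^2)/2}\cdot2e^{\delta d^2}.$$

The probability that one of these distances exceeds $d/4$ is therefore at most

$$41^{dk}\,2^{(\delta d^2+k^2)/2}\cdot2e^{\delta d^2-d^2/64}=o(1).$$

Also $\|G\|>d/2$ with probability $1-o(1)$. Fix $G$ such that $\|G\|>d/2$ and all these distances are at most $d/4$.

Let $Y_0$ be the point nearest to $G$ in

$$D=K'\cap F\cap\{\|Y\|_{\rm op}\le\sqrt d/4\}.$$

Since $\|Y_0\|\le d/4$, we have $\|G-Y_0\|>d/4$. Let $E$ be spanned by the eigenvectors of $Y_0$ with eigenvalues $\pm\sqrt d/4$.

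Suppose $\dim E\le k$. Choose $O_0$ with $k$ orthonormal columns whose span contains $E$, a net point $O$ within $1/20$ of it, and $Y\in L\cap F_O$ with $\|G-Y\|\le d/4$. Then

$$\|O_0^\top YO_0\|_{\rm op}\le2\cdot\tfrac1{20}\cdot2\sqrt d=\sqrt d/5.$$

The unit vectors $x$ with $|x^\top Yx|\ge\sqrt d/4$ thus form a compact set disjoint from $E$. On this set, $|x^\top Y_0x|$ is uniformly smaller than $\sqrt d/4$. Hence $(1-t)Y_0+tY\in D$ for small $t>0$. This point is closer to $G$ than $Y_0$ is, a contradiction.

So $\dim E>2\delta d$, and one of $Z=\pm4Y_0/\sqrt d$ has eigenvalue $-1$ with multiplicity at least $\delta d$. ∎

*Part (a).* We combine the freezing of constraints in Lovett and Meka (2015) with a hyperbolic cosine potential (Spencer, 1977), keeping a single potential across all modes.

Normalize the tensors to unit norm and treat the modes in the order $1,\dots,N$. While mode $m$ has size $d>q_m$, we reduce its size to at most $(1-\delta)d$. At the end we pad with zeros. The hypothesis gives $\epsilon^2q_m\ge C\ell_m\ge C\log2$, so $d$ is always large.

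Let $x_j$ be the current squared norm of the $j$th tensor minus one. A clock $v$ starts at zero and advances by $\sigma^2=64/d$ in a step at size $d$. Since sizes fall geometrically, $v\le64V_m/\delta$ throughout mode $m$.

Fix an absolute constant $B\ge6$ with $2e^{3-B/2}\le\delta/2$, and put $\theta_i=Bi/\epsilon$. We maintain

$$\max_j|x_j|\le\epsilon,\qquad\Phi(x,v):=\frac1n\sum_{j=1}^n\sum_{i=1}^{\lceil\ell_1\rceil}2^{-i}e^{-2\theta_i^2v}\cosh(\theta_ix_j)\le1.\tag{A.6}$$

Both conditions hold initially.

*Few errors are large.* During mode $m$, let $J=\{j:|x_j|>\epsilon/2\}$ and $i=\lceil\ell_m\rceil\le2\ell_m$. If $C$ is large enough, then

$$2\theta_i^2v\le\frac{256B^2\Gamma}{\delta\epsilon^2}\,i\le i.$$

Keep only this value of $i$ in (A.6). Since $ne^{-i}\le q_m^2$,

$$|J|\le2ne^{(2-B/2)i}\le2e^{3-B/2}q_m^2\le\delta d^2/2.$$

*One step.* Let $R_j$ be the $d\times d$ Gram matrix of the mode-$m$ unfolding of the current $j$th tensor. Then $\|R_j\|\le\operatorname{tr}R_j\le2$. Multiplying this mode by a matrix $H$ with $H^\top H=I+Z$ changes $x_j$ by $y_j=\operatorname{tr}(R_jZ)$.

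Put $w_i=n^{-1}2^{-i}e^{-2\theta_i^2(v+\sigma^2)}$. Define the subspace $F$ by

$$y_j=0\quad(j\in J),\qquad\sum_{i,j}w_i\theta_i\sinh(\theta_ix_j)\,y_j=0.$$

Its codimension is at most $|J|+1\le\delta d^2$. Define the closed symmetric convex set $K$ by $|y_j|\le\epsilon/2$ for all $j$, together with

$$\sum_{i,j}w_i\cosh(\theta_ix_j)\cdot2\big(\cosh(\theta_iy_j)-1\big)\le\sum_{i,j}w_i\cosh(\theta_ix_j)\big(e^{2\theta_i^2\sigma^2}-1\big).\tag{A.7}$$

For $Z=4G/\sqrt d$, each $y_j$ is centred Gaussian with variance at most $\sigma^2$. Since $2(e^{t/2}-1)\le(e^{2t}-1)/2$ for $t\ge0$, Markov's inequality shows that (A.7) has probability at least $1/2$. Moreover, for $C$ large,

$$\Pr(|y_j|>\epsilon/2)\le2e^{-\epsilon^2d/512}\le(\delta/4)e^{-\ell_m}.$$

Using F.1, the bound $1-t\ge e^{-2t}$ on $[0,1/2]$, and $ne^{-\ell_m}\le d^2$, we get

$$\Pr(4G/\sqrt d\in K)\ge\tfrac12e^{-\delta d^2/2}\ge e^{-\delta d^2}.$$

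Take $Z$ from Lemma 2, and factor $I+Z=H^\top H$ with $H$ having at most $(1-\delta)d$ rows.

The errors indexed by $J$ do not move and the others move by at most $\epsilon/2$, so the first condition of (A.6) persists. For the second, the inequality $e^y\le1+y+2(\cosh y-1)$ implies

$$\cosh(a+y)\le\cosh a\,\big(1+2(\cosh y-1)\big)+y\sinh a.$$

Apply it with $a=\theta_ix_j$ and $y=\theta_iy_j$, and sum with weights $w_i$. The linear terms cancel because $Z\in F$, and (A.7) gives $\Phi(x+y,v+\sigma^2)\le\Phi(x,v)$. Thus (A.6) holds until the process ends.

*Part (b).* Fix $m$ and put $p'=\lceil2C_1\rceil q_m\le p$. Let $k_0$ be the largest integer with $7p'^281^{k_0}\le n$. Since $n\ge Cq_m^2$, we have $k_0\ge1$ and $k_0\ge c\ell_m$.

Apply Theorem 3 to the first $m$ modes, with mode size $p'$ and $k=\min\{k_0,p'\}$. Place $e_1$ in each remaining mode, which only multiplies the map by a scalar. As $C_1m/p'\le V_m/2$, we obtain $V_m\le2C_1\epsilon^2/k$.

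If $k=p'$, this gives $1/q_m\le\epsilon^2/q_m$, which is impossible. So $k=k_0$, and $\ell_mV_m\le C\epsilon^2$. ∎

### A.5 Proof of Theorem 5

Put $A=N/\epsilon^2$ and $x=n/A^2$.

*Upper bound.* The identity map has size $p^N$, and (3) gives size at most $(\sqrt{2n})^N$. For the third term, let every $q_m$ equal $q=\lceil CA\log(2+x)\rceil$. Then $q\ge A$, so $\Gamma\le N\log(2+x)/q\le\epsilon^2/C$, and Theorem 4(a) applies.

*Lower bound.* The claim is trivial if $q_*<24$. Otherwise, let $p'=\lfloor q_*/24\rfloor$, and let $k_0$ be the largest integer with $7p'^281^{k_0}\le n$. Since $7\cdot81<24^2$ and $q_*^2\le n$, we have $k_0\ge1$. Using $q_*\le A\log(2+x)$,

$$k_0\ge c\log\Big(2+\frac n{q_*^2}\Big)\ge c\log\Big(2+\frac x{\log^2(2+x)}\Big)\ge c\log(2+x)\ge\frac{cq_*}A.$$

Theorem 3, with mode size $p'$ and $k=\min\{k_0,p'\}$, now gives $\sum_m1/q_m\le CN/q_*$. The inequality between geometric and harmonic means yields $q(N)\ge(cq_*)^N$.

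*Distances.* Under the additional assumptions, the values of $q_*$ for sample sizes $n-1$ and $\binom n2$ are both of order $N\epsilon^{-2}\log n$. The last assertion follows from (2). ∎
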